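# Efficient Imitation Beyond Policy Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning when the expert lies outside the learner's policy class and the learner can reset to demonstrated states. Espinosa-Dice et al. (2025) showed that local search comes within $H\epsilon_\Pi$ of the expert, where $H$ is the horizon and $\epsilon_\Pi$ is a one-step *policy completeness* error. We replace $\epsilon_\Pi$ by a $k$-step error that is never larger and that credits a policy for recovering from its own deviations. If a single policy in the class recovers within $k$ steps, our algorithm matches it, however large $\epsilon_\Pi$ is. Already at $k=2$, this can reduce the imitation gap from $H-1$ to $1$. The number of interactions is $|\mathcal A|^{2k-1}$ times a polynomial, and we prove that the exponent $2k-1$ is optimal. The guarantee against a recovering policy extends to resets from offline data, with no coverage coefficient.

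## 1 Introduction

Inverse reinforcement learning (IRL) lets an imitator practice in the environment and see the consequences of its mistakes. Practice is expensive when it requires global exploration. *Efficient IRL* avoids this expense by resetting the learner to demonstrated states (Swamy et al., 2023).

Espinosa-Dice, Choudhury, Sun and Swamy (2025), henceforth ECSS, analyzed this approach when the learner cannot represent the expert. Their main theorem bounds the imitation gap by three terms:

1. *Misspecification error:* $H\epsilon_\Pi$, where $\epsilon_\Pi$ measures how far the class is from containing greedy one-step improvements.
2. *Policy optimization error:* the inaccuracy of the local search.
3. *Reward regret:* the cost of learning the reward adversarially.

More interaction removes the last two terms. The first remains, and it can be of order $H$ even when the class contains a policy nearly as good as the expert.

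The reason is that completeness judges one action at a time, against an arbitrary continuation. Consider a legged robot that cannot reproduce a human gait but has a reliable gait of its own. Placed in any human pose, it settles into its own gait within a few steps. This is a property of several consecutive actions of one policy, and completeness does not record it. ECSS note this limitation and ask for a notion that combines completeness with recovery from one's own mistakes. This leads to our question:

> *Can efficient IRL compete with a policy that recovers from its own deviations, with no assumption on the rest of the class?*

Evaluating all policies by importance sampling costs $|\mathcal A|^H$ rollouts. Truncating the weights after $k$ steps is cheaper, but it scores a good policy by the behavior of whichever policy finished the rollout. We cancel this bias by running *two* rollouts and giving them one shared weight. If the good policy recovers, the two rollouts can exchange their tails without changing that weight.

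> **Contribution 1.** We define errors $\epsilon_\Pi\ge\epsilon_\Pi^{(1)}\ge\epsilon_\Pi^{(2)}\ge\cdots$ and give an algorithm whose misspecification term is $H\epsilon_\Pi^{(k)}$. With unlimited demonstrations, this term is at most the gap of any policy in the class that recovers within $k$ steps.

Recovery does not require returning to the expert's states, so the resets can come from elsewhere.

> **Contribution 2.** We compete with any policy that recovers from a given collection of offline states. The number of demonstrations needed is then independent of the policy class.

We also determine what these guarantees must cost.

> **Contribution 3.** We prove that $\Omega(|\mathcal A|^{2k-1})$ interactions are necessary and that our penalty for incomplete recovery is tight up to a constant. We also prove that recovery of the state distribution alone does not suffice.

We first place these results in the literature.

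## 2 Related Work

**Reinforcement Learning.** Classical guarantees for policy search with resets use completeness and coverage (Kakade and Langford, 2002; Bagnell et al., 2003). Krishnamurthy et al. (2025) and Li (2026) show that coverage without completeness does not give polynomial sample complexity. Sherman et al. (2025) assume gradient dominance instead. DeWeese and Qu (2026) use $k$-step policy gradients to escape myopic critical points.

Our backward pass over blocks follows Li's BlockPSDP, which spends $|\mathcal A|^L$ rollouts on a block of length $L$. Our cost is exponential only in the recovery window, even when the block is the whole horizon. Mixing assumptions are often imposed on every policy (Even-Dar et al., 2009). Azar et al. (2013) need only the best policy to be well behaved, but pay polynomially in the number of policies.

Several of our tools are classical. The update is a form of EXP4 (Auer et al., 2002). Shortened likelihood-ratio traces appear in Baxter and Bartlett (2001), and rollouts branching from a common state appear in Schulman et al. (2015). Exchanging the tails of two Markov paths is the idea of Karlin and McGregor (1959). To our knowledge, its use to remove the bias of truncated importance weights is new. Our lower bounds use the hidden combination locks of Sekhari et al. (2021) and Krishnamurthy et al. (2025).

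**Imitation Learning.** DAgger-style guarantees assume that the *expert* recovers and can be queried (Ross et al., 2011). Rohatgi et al. (2025) study error amplification for misspecified behavior cloning. Viano et al. (2026) avoid policy realizability by using expert queries and a class containing the expert's value function. Zhang et al. (2026) study misspecified distillation in contextual bandits. We use neither expert queries nor a value class.

**Inverse Reinforcement Learning.** Our outer loop is the game of Syed and Schapire (2007), with the reset-based policy step of Swamy et al. (2023). The closest result is Theorem 4.3 of ECSS, and we know of no later improvement to its misspecification term in this access model.

## 3 Misspecified Imitation with Resets

**Notation.** The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, unknown transitions $P_h$, and initial distribution $\mu$. Let $\Pi$ be a finite set of at least two maps $\mathcal S\to\Delta(\mathcal A)$. A policy in $\Pi^H$ chooses one map per step. Let $\mathcal R$ be a finite set of rewards $\mathcal S\times\mathcal A\to[0,1]$ containing the true reward, and let $\bar{\mathcal R}$ be its convex hull.

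We write $J(\pi,r)$ for the expected return. The functions $V^\pi_{r,h}$, $Q^\pi_{r,h}$ and $A^\pi_{r,h}=Q^\pi_{r,h}-V^\pi_{r,h}$ are the usual value and advantage functions.

**Data and Access.** We observe $N$ independent trajectories of an arbitrary expert $\pi_E$. Let $\rho_h$ be their empirical state-action distribution at step $h$, and let $\hat J(r)=\sum_h\mathbb E_{\rho_h}r$. The case $N=\infty$ means that $\rho_h$ is the expert's true distribution $d^{\pi_E}_h$. Rollouts may start from $\mu$ or from a demonstrated state.

**Goal.** We minimize
$$\operatorname{Gap}(\pi)=\max_{r\in\mathcal R}\big[J(\pi_E,r)-J(\pi,r)\big].$$
Like ECSS, we measure efficiency by the number of environment interactions.

**The Completeness Guarantee.** The reward-agnostic policy completeness error is
$$\epsilon_\Pi=\max_{\pi\in\Pi^H,\,r\in\bar{\mathcal R}}\frac1H\sum_{h=1}^H\Big[\mathbb E_{s\sim\rho_h}\max_a A^\pi_{r,h}(s,a)-\max_{\pi'\in\Pi}\mathbb E_{s\sim\rho_h,\,a\sim\pi'(s)}A^\pi_{r,h}(s,a)\Big].$$
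This is the stepwise form that the proof in ECSS uses. Pooling the steps, taking the worst step, or replacing $\Pi$ by its convex hull can only increase it. Their algorithm GUITAR alternates reward updates with Policy Search by Dynamic Programming (PSDP).

**Theorem 3.1 (ECSS, Theorem 4.3).** *Let $N=\infty$. After $n$ iterations with $\epsilon$-approximate PSDP, the mixture $\bar\pi$ of GUITAR's iterates satisfies*
$$\operatorname{Gap}(\bar\pi)\le H\epsilon_\Pi+H^2\epsilon+O\big(H\sqrt{\ln|\mathcal R|/n}\big).$$

Their appendix also states a finite-sample bound with no additive $\ln|\Pi|$ term. We do not compare against it, because their Lemma E.3 applies to each sampled advantage a bound established only for the average. Our proofs use neither result.

### 3.1 Local Search Can Miss a Good Policy

A natural remedy is to optimize several steps together. Let $\mathcal I_L$ partition $[H]$ into consecutive blocks of length $L$, the last possibly shorter. *Blockwise search* fills in the blocks from last to first, each time maximizing the return from the expert's states at the start of the block. PSDP is the case $L=1$.

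**Proposition 3.2 (Failure of Blockwise Search).** *For every $H\ge3$, there is a four-state MDP with $|\mathcal A|=|\Pi|=2$ and $|\mathcal R|=1$ in which a policy in $\Pi$ has gap $1$, but exact blockwise search with any $L<H$ has gap at least $H-L$. In particular, GUITAR has gap at least $H-1$.*

In this MDP the learner is forced onto a detour at the first step. Every later block is optimized for the expert's route, which the learner never reaches.

## 4 Inverse Reinforcement Learning with Self-Recovery

### 4.1 Combining Completeness and Recovery

The *twin rollouts* of $\pi$ at step $h$ are generated as follows. Draw $(s_h,a'_h)\sim\rho_h$ and set $s'_h=s_h$. The first rollout $(s_j,a_j)_{j\ge h}$ follows $\pi$ throughout. The second rollout $(s'_j,a'_j)_{j\ge h}$ takes the expert's action $a'_h$ and then follows $\pi$. Given $(s_h,a'_h)$, the two are independent.

For $j>h$, the *shuffled record* $W_j$ consists of $(s_h,a_h)$ and the **unordered** pairs $\{(s_i,a_i),(s'_i,a'_i)\}$ for $h<i<j$.

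**Definition 4.1 (Self-Recovery Error).** For $k\ge1$ and $j=h+k\le H$, let
$$\beta_{h,k}(\pi)=\operatorname{TV}\big(\operatorname{Law}(W_j,s_j,s'_j),\ \operatorname{Law}(W_j,s'_j,s_j)\big).$$
Set $\beta_{h,k}(\pi)=0$ if $h+k>H$. We say that $\pi$ *recovers within $k$ steps* if $\beta_{h,k}(\pi)=0$ for every $h$.

Thus a policy has recovered when the shuffled record no longer reveals which endpoint descends from its own first action. Familiar conditions imply this.

**Lemma 4.2 (Sufficient Conditions for Recovery).**

(a) *The error $\beta_{h,k}(\pi)$ is nonincreasing in $k$.*

(b) *Suppose that $P_j(s\mid x)=P_j(\phi(s)\mid x)\,\psi_j(s)$ for all steps $j$ and state-action pairs $x$, where $\phi$ maps states to latent states. This always holds when $\phi$ is the identity. Then*
$$\beta_{h,k}(\pi)\le\Pr\big[a_h\ne a'_h\text{ and }\phi(s_j)\ne\phi(s'_j)\text{ for all }h<j\le h+k\big].$$

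(c) *If $\operatorname{TV}\big(P_j(\cdot\mid s_j,a_j),P_j(\cdot\mid s'_j,a'_j)\big)\le1-\alpha$ almost surely for all $h<j<H$, then $\beta_{h,k}(\pi)\le(1-\alpha^2)^{k-1}$.*

The learner does not know $\phi$ and need not be able to detect that recovery has occurred.

For a block $I$, define the expert's total advantage and the recovery penalty by
$$G_I(\pi,r)=\sum_{h\in I}\mathbb E_{(s,a)\sim\rho_h}A^\pi_{r,h}(s,a),\qquad B_I(\pi)=2H\sum_{h:\ h,\,h+k\in I}\beta_{h,k}(\pi).$$

**Definition 4.3 ($k$-Step Completeness Error).** Let $e_I(\pi,r)$ be the minimum of $G_I(\pi',r)+B_I(\pi')$ over all $\pi'\in\Pi^H$ that agree with $\pi$ after $I$. Define
$$\epsilon^{(k)}_\Pi=\frac1H\,\max_{r\in\bar{\mathcal R}}\ \min_{L\in[H]}\ \max_{\pi\in\Pi^H}\ \sum_{I\in\mathcal I_L}e_I(\pi,r).$$

The choice $L=1$ measures completeness, while $L=H$ measures the quality and recovery of a single policy.

**Proposition 4.4 (Comparison of Errors).** *For every $k\ge1$, we have $\epsilon^{(k+1)}_\Pi\le\epsilon^{(k)}_\Pi\le\epsilon_\Pi$. If $N=\infty$, then also*
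$$H\epsilon_\Pi^{(k)}\le\min_{\pi\in\Pi^H}\Big[\operatorname{Gap}(\pi)+2H\sum_h\beta_{h,k}(\pi)\Big].\tag{1}$$

### 4.2 Efficient IRL with Twin Rollouts

Our algorithm is **D**eviations **U**ndone by **E**xchanging **T**ails (DUET). It takes a window $k$, an accuracy $\epsilon\in(0,1]$, and an iteration count $n$. Set
$$T=\big\lceil32\,|\mathcal A|^{2k-1}H\ln|\Pi|/\epsilon^2\big\rceil.$$

**Policy Update.** Algorithm 1 chooses the maps in one block, given the maps at all later steps. It executes one sampled policy on both twins. Their difference in return is charged to every policy that could have produced the opening actions.

> **Algorithm 1: TwinSearch$(r,I)$**
>
> Let $p_1$ be uniform on $\Pi^I$, with each candidate completed by the fixed later maps. Set $\eta=\sqrt{2|I|\ln|\Pi|/(|\mathcal A|^{2k-1}T)}$. For $t=1,\dots,T$:
>
> 1. Independently draw $\pi^t\sim p_t$ and $h\sim\operatorname{Unif}(I)$. Run twin rollouts of $\pi^t$ from step $h$ to the end of the episode.
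> 2. Set $c_t=\frac12+\frac1{2H}\sum_{j=h}^H\big[r(s'_j,a'_j)-r(s_j,a_j)\big]\in[0,1]$.
> 3. With $v=\min\{h+k,\,1+\max I\}$, set $\lambda(\pi)=\pi_h(a_h\mid s_h)\prod_{h<j<v}\pi_j(a_j\mid s_j)\,\pi_j(a'_j\mid s'_j)$.
> 4. Set $\hat c_t(\pi)=c_t\lambda(\pi)/\langle p_t,\lambda\rangle$ and $p_{t+1}(\pi)\propto p_t(\pi)e^{-\eta\hat c_t(\pi)}$.
>
> Return one of $\pi^1,\dots,\pi^T$ uniformly at random.

**Reward Update.** The reward player runs exponential weights on $\mathcal R$.

> **Algorithm 2: DUET**
>
> Let $w_1$ be uniform on $\mathcal R$. For $i=1,\dots,n$:
>
> 1. Set $r_i=\sum_r w_i(r)\,r$.
> 2. For each $L\in[H]$, build a policy $\pi^{[L]}$ by running TwinSearch$(r_i,I)$ on the blocks of $\mathcal I_L$, from last to first.
> 3. Run each $\pi^{[L]}$ for $T$ fresh episodes from $\mu$. Let $\pi^{(i)}$ be the one with the highest average $r_i$-return.
> 4. Run one more episode $\xi_i$ of $\pi^{(i)}$. Set $g_i(r)=\hat J(r)-r(\xi_i)$, where $r(\xi_i)$ is its return.
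> 5. Set $w_{i+1}(r)\propto w_i(r)\exp\big(g_i(r)\sqrt{2\ln|\mathcal R|/n}\,/H\big)$.
>
> Return $\bar\pi$, which picks a uniformly random $\pi^{(i)}$ at the start of each episode.

### 4.3 Does Self-Recovery Lower the Misspecification Error?

Our main theorem needs no structural assumption on the MDP or the expert.

**Theorem 4.5 (Guarantee for DUET).** *For every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\bar\pi)\le\underbrace{H\epsilon^{(k)}_\Pi}_{\text{misspecification}}+\underbrace{H^2\epsilon}_{\text{optimization}}+\underbrace{3H\sqrt{\frac{\ln(4|\mathcal R|/\delta)}{n}}}_{\text{reward regret}}+\underbrace{H^{3/2}\sqrt{\frac{2\ln(4|\Pi|^H|\mathcal R|/\delta)}{N}}}_{\text{finite sample}}.$$
*The algorithm uses $O\big(n\,|\mathcal A|^{2k-1}H^2\ln(2H)\ln|\Pi|/\epsilon^2\big)$ rollouts.*

**Misspecification Error.** By Proposition 4.4, this term never exceeds the corresponding term of Theorem 3.1. In the MDP of Proposition 3.2, we have $H\epsilon_\Pi^{(2)}\le1$, while GUITAR's actual gap is at least $H-1$. Bound (1) has leading constant one and involves a single policy. Every other policy may make irreversible mistakes.

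**Policy Optimization Error and Reward Regret.** These terms have the same rates as in Theorem 3.1, and they include all sampling error from rollouts.

**Finite Sample Error.** This term does not depend on $k$ or $|\mathcal A|$. The factor $|\mathcal A|^{2k-1}$ is paid only in interactions.

Since the recovery penalty is additive, a logarithmic window suffices when recovery is geometric.

**Corollary 4.6 (Competing with a Recovering Policy).** *Let $N=\infty$, $\gamma\in(0,1]$ and $\tau>0$. Suppose that $\pi^\star\in\Pi^H$ satisfies $\beta_{h,k}(\pi^\star)\le e^{-(k-1)/\tau}$ for all $h,k$. With suitable parameters, DUET achieves $\operatorname{Gap}(\bar\pi)\le\operatorname{Gap}(\pi^\star)+\gamma$ with probability at least $1-\delta$, using*
$$(6H^2/\gamma)^{2\tau\ln|\mathcal A|}\cdot\operatorname{poly}\big(|\mathcal A|,H,1/\gamma,\ln|\Pi|,\ln(4|\mathcal R|/\delta)\big)$$
*rollouts. For fixed $\tau$ and $|\mathcal A|$, this is polynomial.*

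## 5 Where to Reset a Recovering Learner

ECSS also consider resets to offline data, with a guarantee that involves both completeness and a density-ratio coverage coefficient. Self-recovery can replace both.

Let $\nu_1=\mu$, and let $\nu_2,\dots,\nu_H$ be any fixed state distributions to which we can reset. Modify the twins at step $h$ as follows. The first starts at $s_h\sim\nu_h$. The second earns zero at step $h$ and continues from an independent $s'_{h+1}\sim\nu_{h+1}$, or ends if $h=H$. Let $\beta^\nu_{h,k}$ be the resulting self-recovery error.

**Theorem 5.1 (Resets to Offline Data).** *With these twins, DUET uses the same number of rollouts and, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\bar\pi)\le\min_{\pi\in\Pi^H}\Big[\operatorname{Gap}(\pi)+2H\sum_h\beta^\nu_{h,k}(\pi)\Big]+H^2\epsilon+3H\sqrt{\frac{\ln(4|\mathcal R|/\delta)}{n}}+H\sqrt{\frac{2\ln(4|\mathcal R|/\delta)}{N}}.$$

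One stored state per step suffices, provided that a good policy recovers from these states. That policy need never visit them when started from $\mu$. The demonstrations enter only through $\hat J$, so they may come from an expert with different dynamics.

## 6 The Limits of Self-Recovery

Our lower bounds allow a stronger learner. It knows the reward and receives $N$ demonstrations. It makes $T$ calls, each of which samples $\mu$ or samples a transition from any previously observed state. It may output any policy, including a history-dependent one. In this section, twins are defined with $\rho_h=d_h^{\pi_E}$.

**Theorem 6.1 (Lower Bounds).** *Fix any finite $N$. In each case below, there are a class with $\ln|\Pi|\le H\ln|\mathcal A|$, a single reward, and a family of MDPs with optimal experts. Each MDP has a policy $\pi^\star\in\Pi$ with gap zero and the stated property. Yet every learner has expected gap at least $qH/8$ on some member of the family.*

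(a) *Let $|\mathcal A|\ge3$, $k\ge2$, $H\ge4k$, $T+1\le|\mathcal A|^{2k-1}/23$ and $q=1$. The policy $\pi^\star$ recovers within $k$ steps.*

(b) *Let $|\mathcal A|=3$, $H\ge4$, $T+1\le3^{\lfloor H/2\rfloor}/15$ and $q\in(0,1]$. For every $k\ge1$, we have $\sum_h\beta_{h,k}(\pi^\star)\le q$.*

(c) *Let $|\mathcal A|$, $H$ and $T$ be as in (b), and let $q=1$. For every $h\le H-3$ and every expert state-action pair at step $h$, the twin states $s_{h+3}$ and $s'_{h+3}$ of $\pi^\star$ have the same law.*

Part (a) shows that the exponent $2k-1$ in Theorem 4.5 is exact. Part (b) shows that, short of exponential interaction, the coefficient $2H$ in the penalty can be improved by at most a constant. Part (c) explains why Definition 4.1 includes the record $W$: even exact agreement of the two state distributions leaves the problem exponentially hard.

## 7 Discussion

The error $\epsilon_\Pi^{(k)}$ combines completeness and self-recovery, as ECSS proposed. They also ask whether the expert's recoverability is the right measure of difficulty. Our results show that it is not needed when a good policy in the learner's own class recovers.

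Several limitations remain. Our guarantees concern interactions. The weights in Algorithm 1 factor over $k$ consecutive steps, so dynamic programming implements a round in $\operatorname{poly}(H)|\Pi|^k$ operations, but we have no oracle-efficient version and have run no experiments. Independent twins may take a long time to meet in high-dimensional systems. Finally, we do not claim that the polynomial factors in $H$ are optimal.

## A Proofs for Section 3

**Proof of Proposition 3.2.** The states are a start $o$, a route $e$, a detour $g$, and an absorbing pit. Action $0$ sends $o$ and $e$ to $e$, and sends $g$ to the pit. Action $1$ sends $o$, $e$ and $g$ to $g$. A move into $e$, $g$ or the pit earns $1$, $1-1/H$ or $0$, respectively.

The expert always plays $0$ and earns $H$. The class contains $\pi^\star$, which always plays $1$, and $\pi^0$, which plays $1$ at $o$ and $0$ elsewhere. Thus $\operatorname{Gap}(\pi^\star)=1$.

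Every block except the first starts at $e$. By backward induction, its unique optimal choice is $\pi^0$ at every step. From $o$, however, the learned policy enters $g$ and can never reach $e$. Its move at step $L+1$ therefore ends in the pit, and its return is at most $L$. ∎

In this MDP, both twins of $\pi^\star$ are in $g$ after two steps. Lemma 4.2(b) and (1) therefore give $H\epsilon_\Pi^{(2)}\le1$.

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $Z_j=(W_j,s_j,s'_j)$. Call a measure *symmetric* if swapping the two states leaves it unchanged. For $j>h$, both rollouts use $\pi_j$, and the pair appended to the record is unordered. Hence, given the whole past, $Z_{j+1}$ is obtained from $Z_j$ by a Markov kernel that commutes with the swap. Total variation contracts under a kernel, which proves (a).

For (b) and (c), assume $h+k\le H$. At each step $j\in\{h,\dots,h+k-1\}$, condition on the past, including $x=(s_j,a_j)$ and $x'=(s'_j,a'_j)$. Write the law $P_j(\cdot\mid x)\otimes P_j(\cdot\mid x')$ of the next states as a nonnegative symmetric measure plus a nonnegative remainder. Say that the twins *rejoin* if the draw comes from the symmetric part.

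On the event that they first rejoin at step $j$, the restricted law of $Z_{j+1}$ is symmetric, because $W_{j+1}$ is determined before the draw. The later kernels preserve symmetry. The law of $Z_{h+k}$ is therefore a symmetric measure plus a nonnegative remainder whose mass is the probability of never rejoining. Consequently,
$$\beta_{h,k}(\pi)\le\Pr[\text{no rejoining at steps }h,\dots,h+k-1].$$

For (b), take the whole product as the symmetric part when $x=x'$. Otherwise, take its restriction to pairs with $\phi(s)=\phi(s')$. When the common latent state is $z$, the mass of $(s,s')$ is $P_j(z\mid x)P_j(z\mid x')\psi_j(s)\psi_j(s')$, which is symmetric in $s$ and $s'$.

For (c), take $m\otimes m$, where $m=\min\{P_j(\cdot\mid x),P_j(\cdot\mid x')\}$. Its mass is at least $\alpha^2$ at each of the $k-1$ steps after $h$. ∎

### B.2 Proof of Proposition 4.4

As $k$ grows, the sum defining $B_I$ loses terms, and its remaining terms do not increase by Lemma 4.2(a). This proves monotonicity.

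For $L=1$, every penalty is zero. If $\pi'$ agrees with $\pi$ after step $h$, then $Q^{\pi'}_{r,h}=Q^\pi_{r,h}$. Hence
$$A^{\pi'}_{r,h}(s,a)\le\max_bA^\pi_{r,h}(s,b)-\mathbb E_{b\sim\pi'_h(s)}A^\pi_{r,h}(s,b).$$
Average over $\rho_h$, minimize over $\pi'_h$, and sum over $h$. This gives $\epsilon^{(k)}_\Pi\le\epsilon_\Pi$.

For $L=H$, the minimum defining $e_{[H]}$ ranges over all of $\Pi^H$. When $N=\infty$, Lemma E.1 gives $G_{[H]}(\pi',r)\le\operatorname{Gap}(\pi')$ for every $r\in\bar{\mathcal R}$. This proves (1). ∎

### B.3 Lemmas for Theorem 4.5

In this subsection the demonstrations are fixed.

**Lemma B.1 (One Round of TwinSearch).** *Condition on the history before round $t$, and write $p=p_t$. For every candidate $\pi^\circ$,*
$$\mathbb E\langle p,\hat c_t\rangle=\frac12+\frac{\mathbb E_{\pi\sim p}\,G_I(\pi,r)}{2H|I|},\tag{2}$$
$$\mathbb E\langle p,\hat c_t^{\,2}\rangle\le|\mathcal A|^{2k-1},\tag{3}$$
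$$\mathbb E\,\hat c_t(\pi^\circ)\le\frac12+\frac{G_I(\pi^\circ,r)+B_I(\pi^\circ)}{2H|I|}.\tag{4}$$

*Proof.* Fix $h$, and hence $v$. Given the reset pair, the twins of $\pi$ have expected returns $V^\pi_{r,h}(s_h)$ and $Q^\pi_{r,h}(s_h,a'_h)$. Therefore
$$\mathbb E[c_t\mid h,\ \pi^t=\pi]=\frac12+\frac1{2H}\mathbb E_{\rho_h}A^\pi_{r,h}.\tag{5}$$
Since $\langle p,\hat c_t\rangle=c_t$, averaging over $h$ and $\pi$ gives (2).

Let $X$ be the ordered record of both rollouts up to their states at time $v$, excluding the actions at time $v$. At time $H+1$ we use a dummy state of value zero. Under $\pi$, the probability of $X$ is $\kappa(X)\lambda_X(\pi)$, where $\kappa$ collects the reset and transition probabilities and does not depend on $\pi$. Applying this factorization to uniformly random actions gives
$$\sum_X\kappa(X)=|\mathcal A|^{2(v-h)-1}\le|\mathcal A|^{2k-1}.$$
As $c_t$ and $\lambda_X$ lie in $[0,1]$, we have $\langle p,\hat c_t^{\,2}\rangle\le1/\langle p,\lambda_X\rangle$. The algorithm observes $X$ with probability $\kappa(X)\langle p,\lambda_X\rangle$. Summing over $X$ proves (3).

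For (4), let $D(X)=\sum_{h\le j<v}[r(s'_j,a'_j)-r(s_j,a_j)]$. By the Markov property, the mean of $c_t$ given $X$ and $\pi^t=\pi$ is
$$\bar c(X,\pi)=\frac12+\frac{D(X)+V^\pi_{r,v}(s'_v)-V^\pi_{r,v}(s_v)}{2H}.$$
Write $p(\pi\mid X)=p(\pi)\lambda_X(\pi)/\langle p,\lambda_X\rangle$. Since $p$ has full support, this is defined whenever $\lambda_X(\pi^\circ)>0$. Summing over such $X$ gives
$$\mathbb E[\hat c_t(\pi^\circ)\mid h]=\sum_X\kappa(X)\lambda_X(\pi^\circ)\sum_\pi p(\pi\mid X)\,\bar c(X,\pi).$$
The outer sum is an expectation over the twins of $\pi^\circ$.

The product $\lambda_X$ treats the two state-action pairs at each step $h<j<v$ symmetrically. Thus **$p(\cdot\mid X)$ depends on $X$ only through the shuffled record $W=W_v$.** We may therefore define
$$U(W,s)=\sum_\pi p(\pi\mid X)\,V^\pi_{r,v}(s)-V^{\pi^\circ}_{r,v}(s)\in[-H,H].$$
Adding and subtracting $\bar c(X,\pi^\circ)$ and using (5), we obtain
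$$\mathbb E[\hat c_t(\pi^\circ)\mid h]=\frac12+\frac1{2H}\Big(\mathbb E_{\rho_h}A^{\pi^\circ}_{r,h}+\mathbb E_{X\sim\pi^\circ}\big[U(W,s'_v)-U(W,s_v)\big]\Big).$$

If $h+k\notin I$, then $v=1+\max I$. All candidates agree from step $v$ onward, so $U=0$.

If $h+k\in I$, then $v=h+k$. The last expectation compares one function, with range of length at most $2H$, under the two laws in Definition 4.1. It is therefore at most $2H\beta_{h,k}(\pi^\circ)$.

Averaging over $h\in I$ proves (4). ∎

**Lemma B.2 (Policy Update).** *Run steps 2 and 3 of DUET with a reward $r\in\bar{\mathcal R}$, and let $\hat\pi_r$ be the selected policy. For every $L$,*
$$\mathbb E\,G_{[H]}(\pi^{[L]},r)\le\max_{\pi\in\Pi^H}\sum_{I\in\mathcal I_L}e_I(\pi,r)+\frac{H^2\epsilon}2,\qquad \mathbb E\,J(\hat\pi_r,r)\ge\mathbb E\,J(\pi^{[L]},r)-\frac{H^2\epsilon}2.$$

*Proof.* Fix a block $I$ and condition on the maps chosen after it. These determine $e_I(\pi^{[L]},r)$ and a minimizer $\pi^\circ$ in its definition. Apply Lemma E.2(a) to the nonnegative losses $\hat c_t$, with comparator $\pi^\circ$, and take expectations. The output is a uniformly random iterate, so Lemma B.1 gives
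$$\mathbb E\,G_I(\pi^{[L]},r)\le e_I(\pi^{[L]},r)+2H|I|\sqrt{\frac{2|\mathcal A|^{2k-1}|I|\ln|\Pi|}{T}}\le e_I(\pi^{[L]},r)+\frac{H|I|\epsilon}2.$$
The maps subsequently chosen for earlier blocks do not affect $G_I$. Remove the conditioning and sum over blocks to obtain the first claim.

Let $\tilde J_L$ be the average return in step 3. Given the candidates, Lemma E.3 yields
$$\mathbb E\max_{L'}\big[\tilde J_{L'}-J(\pi^{[L']},r)\big]\le H\sqrt{\frac{\ln H}{2T}}\le\frac{H^2\epsilon}2.$$
The selected policy has estimate at least $\tilde J_L$, and $\tilde J_L$ is unbiased. The second claim follows. ∎

**Lemma B.3 (Reward Update).** *Suppose that $\hat J(r)-\mathbb E\,J(\hat\pi_r,r)\le M$ for all $r\in\bar{\mathcal R}$. Then, with probability at least $1-\delta/2$, every $r\in\mathcal R$ satisfies*
$$\hat J(r)-J(\bar\pi,r)\le M+3H\sqrt{\ln(4|\mathcal R|/\delta)/n}.$$

*Proof.* Decompose
$$n\big[\hat J(r)-J(\bar\pi,r)\big]=\sum_i\big[g_i(r)-g_i(r_i)\big]+\sum_ig_i(r_i)+\sum_i\big[r(\xi_i)-J(\pi^{(i)},r)\big].$$
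The gains lie in $[-H,H]$, so Lemma E.2(b) bounds the first sum by $H\sqrt{2n\ln|\mathcal R|}$.

Given the earlier iterations, $g_i(r_i)$ has mean at most $M$ and lies in an interval of length $H$. By Lemma E.3, the second sum is at most $nM+H\sqrt{n\ln(4/\delta)/2}$ with probability at least $1-\delta/4$.

By the same lemma and a union bound, the third sum is at most $H\sqrt{n\ln(4|\mathcal R|/\delta)/2}$ for all $r$, with probability at least $1-\delta/4$. Add the three bounds and use $2\sqrt2\le3$. ∎

### B.4 Proof of Theorem 4.5

Let $\zeta=H^{3/2}\sqrt{\ln(4|\Pi|^H|\mathcal R|/\delta)/(2N)}$. Fix $\pi\in\Pi^H$ and $r\in\mathcal R$. Along a demonstration, define
$$Y_h=V^\pi_{r,h}(s_h)-\mathbb E\big[V^\pi_{r,h}(s_h)\mid s_1,a_1,\dots,s_{h-1},a_{h-1}\big].$$
The Bellman equations give
$$\sum_hr(s_h,a_h)-J(\pi,r)=\sum_hA^\pi_{r,h}(s_h,a_h)+\sum_hY_h.$$
Across all demonstrations, the $Y_h$ form $NH$ martingale differences, each conditionally in an interval of length $H$. By Lemma E.3 and a union bound, with probability at least $1-\delta/4$,
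$$\hat J(r)-J(\pi,r)\le G_{[H]}(\pi,r)+\zeta\qquad\text{for all }\pi\in\Pi^H,\ r\in\mathcal R.\tag{6}$$
By linearity, (6) extends to $\bar{\mathcal R}$. Similarly, with probability at least $1-\delta/4$,
$$J(\pi_E,r)\le\hat J(r)+\zeta\qquad\text{for all }r\in\mathcal R.\tag{7}$$
When $N=\infty$, both statements hold with $\zeta=0$.

Fix demonstrations satisfying (6) and (7). For each $r\in\bar{\mathcal R}$, apply Lemma B.2 with the minimizing $L$ from Definition 4.3. Together with (6), this gives
$$\hat J(r)-\mathbb E\,J(\hat\pi_r,r)\le H\epsilon_\Pi^{(k)}+H^2\epsilon+\zeta.$$
Lemma B.3 and (7) now give the stated bound, whose last term is $2\zeta$.

Each iteration uses $2T\sum_{L=1}^H\lceil H/L\rceil+HT+1=O(TH\ln(2H))$ rollouts. ∎

### B.5 Proof of Corollary 4.6

Take $k=1+\lceil\tau\ln(6H^2/\gamma)\rceil$, $\epsilon=\gamma/(3H^2)$ and $n=\lceil81H^2\ln(4|\mathcal R|/\delta)/\gamma^2\rceil$. The recovery penalty in (1), the optimization error and the reward regret are each at most $\gamma/3$. Moreover,
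$$|\mathcal A|^{2k-1}\le|\mathcal A|^3(6H^2/\gamma)^{2\tau\ln|\mathcal A|}.$$
Apply Theorem 4.5. ∎

## C Proofs for Section 5

**Proof of Theorem 5.1.** For the analysis, add an action $\bot$ that earns zero and, at step $h<H$, moves to a fresh draw from $\nu_{h+1}$. The modified twins are the ordinary twins for the reset distribution $\nu_h\otimes\delta_\bot$. No candidate plays $\bot$, and it never enters $\lambda$. Lemmas B.1 and B.2 therefore hold for this reset distribution with the same $|\mathcal A|$.

The advantages now telescope. Taking the term at $H+1$ to be zero,
$$G_{[H]}(\pi,r)=\sum_h\big[\mathbb E_{\nu_{h+1}}V^\pi_{r,h+1}-\mathbb E_{\nu_h}V^\pi_{r,h}\big]=-J(\pi,r).$$
Lemma B.2 with $L=H$ thus gives, for all $\pi\in\Pi^H$ and $r\in\bar{\mathcal R}$,
$$\mathbb E\,J(\hat\pi_r,r)\ge J(\pi,r)-2H\sum_h\beta^\nu_{h,k}(\pi)-H^2\epsilon.$$

Let $\zeta=H\sqrt{\ln(4|\mathcal R|/\delta)/(2N)}$. By Lemma E.3, a union bound and linearity, with probability at least $1-\delta/2$ we have $|\hat J(r)-J(\pi_E,r)|\le\zeta$ for all $r\in\bar{\mathcal R}$. On this event, Lemma B.3 applies with
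$$M=\min_\pi\Big[\operatorname{Gap}(\pi)+2H\sum_h\beta^\nu_{h,k}(\pi)\Big]+H^2\epsilon+\zeta.$$
Replacing $\hat J(r)$ by $J(\pi_E,r)$ in its conclusion costs one more $\zeta$. ∎

## D Proofs for Section 6

### D.1 A Common Construction

Number the actions $1,\dots,|\mathcal A|$, and include the time in every state. Fix an integer $2\le\ell\le H/2$ and a set $\Theta\subseteq\mathcal A^\ell$ of words whose first letter is at least $3$. Each MDP has a secret $\theta\in\Theta$. Its latent states are as follows.

- **Goal and pit.** Both are absorbing. The reward is $1$ in the goal and $0$ everywhere else.
- **Locks.** A lock at time $j\ge2$ is a table $f:\mathcal A^{\{j,\dots,\ell\}}\to\{0,1\}$. For $j\le\ell$, action $a$ leads to the lock $f(a,\cdot)$. For $j>\ell$, a table is a single bit, and we identify $1$ with the goal and $0$ with the pit.
- **Gates.** With probability $1-q$, the episode starts in the goal. Otherwise it starts at a gate with a uniform key $b\in\{1,2\}$. Action $b$ leads to the route, and action $3-b$ leads to the pit. An action $a\ge3$ leads to the lock $f(a,\cdot)$, where $f=\max\{f_0,\mathbf 1_\theta\}$ on $\mathcal A^\ell$. Depending on the case, the background $f_0$ is zero or a fresh uniformly random table.
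- **Route.** At a time $2\le j\le\ell$, action $1$ continues along the route, or enters the goal if $j=\ell$. The other actions use a *side exit*, specified in each case below. Side exits do not depend on $\theta$ and never reach the goal before time $\ell+1$.

The expert plays the key and then action $1$. From a gate it earns $H-\ell\ge H/2$, which is optimal.

Gates, and locks at times $j\le\ell$, are *masked*. All other states are observed directly. Let $\mathcal Z_j$ be the set of masked latent states at time $j$, and let $M=10(N+T+H)^2$. Fix a bijection $\sigma_j$ from $\mathcal Z_j\times[M]$ to a set of labels for time $j$. On entering $z\in\mathcal Z_j$, the observed state is $\sigma_j(z,i)$ for a fresh uniform $i\in[M]$.

The family consists of all choices of $(\theta,\sigma)$. The class is $\Pi=\{\pi^\vartheta:\vartheta\in\Theta\}$, where $\pi^\vartheta$ plays $\vartheta_j$ on every label at time $j$. Its actions on the route and in side exits are given below. The policy $\pi^\star=\pi^\theta$ reaches the goal from a gate at time $\ell+1$, so its gap is zero.

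**Lemma D.1 (Hardness of the Construction).** *If $T+1\le|\Theta|/5$, every learner has expected gap at least $qH/8$ for some $(\theta,\sigma)$.*

*Proof.* Draw $\theta$ and the bijections independently and uniformly. Consider the demonstrations, the $T$ calls, and one evaluation episode conditioned to start at a gate. Together they emit at most $N+T+H$ labels.

Draw the indices $i$ for these emissions in advance. They are all distinct with probability at least $19/20$, and we condition on this event. Revealing the bijections one value at a time shows that each new label is uniform among the unused labels for its time, whatever the latent state. We may therefore generate the labels independently of the masked states.

Compare this experiment with a *null* experiment that uses $f=f_0$ and shares all other randomness. Say that a transition *tests* a word $w\in\Theta$ if it completes a chain of $\ell$ transitions from a gate with action sequence $w$. Since labels do not repeat, each call tests at most one word, and so does the evaluation episode.

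The observations in the two experiments agree until $\theta$ is tested. The null experiment is independent of $\theta$. Hence the observations differ with probability at most $(T+1)/|\Theta|\le1/5$.

In the null experiment, the evaluation episode reaches the goal with probability at most $1/2$. If its first action is $1$ or $2$, that action is independent of the fresh key. Otherwise, its first $\ell$ actions are independent of the fresh background, each entry of which equals $1$ with probability at most $1/2$.

The true success probability is therefore at most $1/2+1/5+1/20=3/4$. The expected gap, averaged over $(\theta,\sigma)$, is at least $q(H-\ell)/4\ge qH/8$. ∎

### D.2 Proof of Theorem 6.1

**Part (a).** Take $\ell=2k-1$, $f_0=0$, and $\Theta=\{\theta:\theta_1\ge3,\ \theta_{k+1}\ge2\}$. Then $|\Theta|\ge\frac29|\mathcal A|^{2k-1}$, so Lemma D.1 applies.

On the route at time $j$, an action other than $1$ begins a sequence of $k-1$ actions, itself included, which are recorded in visible states. Name these actions $c_{k+1},\dots,c_\ell$. At time $j'=j+k-1\ge k+1$, the state becomes the lock whose table is the indicator of $(c_{j'},\dots,c_\ell)$. This is the goal if $j'>\ell$. The policy $\pi^\vartheta$ exits immediately and spells $\vartheta_{k+1},\dots,\vartheta_\ell$.

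Let $z_j$ be the lock given by the indicator of $\theta_{j:\ell}$, so that $z_j$ is the goal for $j>\ell$. Started at a gate or in the goal, $\pi^\theta$ occupies $z_j$ at every later time $j$. Started on the route at time $h$, it occupies $z_j$ for all $j\ge h+k-1$.

The first twin follows $\pi^\theta$ from an expert state at time $h$, and the second does so from an expert state at time $h+1$. Both therefore have latent state $z_{h+k}$ at time $h+k$. Lemma 4.2(b) gives $\beta_{h,k}(\pi^\theta)=0$.

**Part (b).** Take $\ell=\lfloor H/2\rfloor$, $f_0=0$, and $\Theta=\{3\}\times\mathcal A^{\ell-1}$. Then $|\Theta|=3^{\ell-1}$, so Lemma D.1 applies. Let every action on the route behave like action $1$, and let every $\pi^\vartheta$ play $1$ there.

Twins started on the route or in the goal have the same next state. By Lemma 4.2(b), $\beta_{h,k}(\pi^\theta)=0$ for $h\ge2$, and $\beta_{1,k}(\pi^\theta)\le q$.

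**Part (c).** Keep $\ell$ and $\Theta$ from part (b), and use a uniformly random background. Lemma D.1 again applies.

On the route at time $j$, an action other than $1$ leads to a visible state displaying a fresh uniform table $g$ for time $j+2$. From there, action $1$ leads to the lock $g$, and the other actions lead to the lock $1-g$. The policy $\pi^\vartheta$ exits immediately and chooses whichever table equals $1$ at $\vartheta_{j+2:\ell}$.

Let $\omega_j$ be the uniform law on time-$j$ tables with $f(\theta_{j:\ell})=1$. For $j>\ell$, this is the point mass at the goal. Following $\pi^\theta$ for one step maps $\omega_j$ to $\omega_{j+1}$. From either gate, $\pi^\theta$ has latent law $\omega_2$ at time $2$. From the route at time $j$, it has latent law $\omega_{j+2}$ at time $j+2$.

Thus, from every expert state-action pair at step $h$, both twins have latent law $\omega_{h+3}$ at time $h+3$. Their observed states have the same law as well. ∎

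## E Useful Lemmas

**Lemma E.1 (Performance Difference; Kakade and Langford, 2002).** *For every Markov policy $\pi$ and reward $r$,*
$$J(\pi_E,r)-J(\pi,r)=\sum_h\mathbb E_{(s,a)\sim d_h^{\pi_E}}A^\pi_{r,h}(s,a).$$

**Lemma E.2 (Exponential Weights; see Cesa-Bianchi and Lugosi, 2006).** *Let $p_1$ be uniform on a finite set $\mathcal C$, and let $p_{t+1}(x)\propto p_t(x)e^{-\eta c_t(x)}$. For every $x\in\mathcal C$, the regret $\sum_{t=1}^T[\langle p_t,c_t\rangle-c_t(x)]$ is at most:*

(a) *$\ln|\mathcal C|/\eta+\frac\eta2\sum_t\langle p_t,c_t^2\rangle$, if all losses are nonnegative;*

(b) *$\ln|\mathcal C|/\eta+\eta Tb^2/8$, if all losses lie in an interval of length $b$.*

**Lemma E.3 (Azuma–Hoeffding; see Cesa-Bianchi and Lugosi, 2006, Appendix A).** *Consider a sum of $m$ martingale differences, each lying, conditionally on the past, in an interval of length $b$. With probability at least $1-\delta$, the sum is at most $b\sqrt{m\ln(1/\delta)/2}$. The expected maximum of $K$ such sums is at most $b\sqrt{m\ln(K)/2}$.*
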